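# The Second-order Continuous Newton Method for Convex Functions with Many Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a convex $\mathcal C^2$ function on a real Hilbert space, with a Hessian which is Lipschitz continuous on bounded sets, and with a non-empty set of minima $S$. The system $\ddot x+\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ of Attouch and Redont exerts no friction along $S$. We ask whether it can nevertheless single out a minimum. If $S$ has an interior point, no bounded non-constant trajectory converges strongly. In contrast, given a linear program with a unique solution on a full-dimensional polytope $P\subset\mathbb R^n$, we exhibit convex functions with $S=P\times\{0\}\subset\mathbb R^n\times\mathbb R^d$, $d\ge2$, which vanish to order $p\ge3$ in the last $d$ variables and display a threshold. For $p>6$ almost every trajectory converges to the optimal vertex; for $p<6$ an open set of trajectories diverges.

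We also estimate the excess energy of bounded trajectories. It is $O(1/t)$, and at most $(R^2/4+o(1))/t$ in finite dimension when $S$ lies in a ball of radius $R$. It is at least of order $t^{-3/2}$ when $S$ has an interior point and the trajectory is not constant. The constant $R^2/4$ and the exponent $3/2$ are both attained.

**Keywords:** Newton method, Hessian-driven damping, convex minimization, non-isolated minima, linear programming, asymptotic behaviour.

**AMS classification:** 34D05, 37N40, 90C25.

## 1 Introduction

When a convex function $\Phi:H\to\mathbb R$ has a continuum of minima, a minimization process has two tasks: to bring the values down to the infimum, and to settle on one point. The steepest descent equation
$$\dot x+\nabla\Phi(x)=0$$
performs both, at least for the weak topology (Bruck [10]). So does the heavy ball equation
$$\ddot x+\alpha\dot x+\nabla\Phi(x)=0,\qquad\alpha>0$$
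(Alvarez [1]). The continuous Newton equation $\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ may fail at the second (Bolte-Pauwels [8]).

Attouch and Redont [7] introduced the inertial version of the latter:
$$\ddot x+\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0,\qquad (x(0),\dot x(0))=(x_0,\dot x_0).\tag{1}$$
For convex $\Phi$ they prove that bounded trajectories are minimizing, and that they converge weakly if the minimum is unique. They give no rate, and leave the limit of $\dot x$ open outside the strongly convex case. The later convergence theorems for several minima that we know of all add a viscous term to (1): see Alvarez-Attouch-Bolte-Redont [2], Attouch-Maingé-Redont [6] and Attouch-Chbani-Fadili-Riahi [4].

Without such a term, a point moving inside the set of minima $S$ feels no friction at all, and one expects it to wander for ever. *Can equation (1) nevertheless choose a minimum?*

Section 2 shows that a bounded non-constant trajectory never converges strongly when $S$ has an interior point. It also gives upper and lower bounds on the energy, whose optimality is proved in Section 3.

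Our main result, Theorem 3.2, shows that the expectation can fail almost surely when $S$ is thin. It concerns convex functions which, near their minima, have the form
$$\Phi(\xi,z)=\sum_i\big(\langle a_i,\xi\rangle-b_i\big)_+^3+\frac{|z|^p}{\ell(\xi)^{p-1}},\qquad \xi\in\mathbb R^n,\ z\in\mathbb R^d,\ d\ge2,\ p\ge3.\tag{2}$$
Here the inequalities $\langle a_i,\xi\rangle\le b_i$ define a polytope $P$ with non-empty interior. The function $\ell$ is affine, positive on $P$, and has a unique maximum point $\xi^*$ there. Every point of $P\times\{0\}$ minimizes $\Phi$. Yet for $p>6$ almost every trajectory converges to $(\xi^*,0)$, so that it solves the linear program $\max_P\ell$. For $p<6$ an open set of trajectories diverges.

The oscillations of $z$ push $\xi$ towards the place where the valley is widest. This force is classical in mechanics (Rubin-Ungar [13]), and Morteza [12] recently used it to make Nesterov's equation diverge. Here it produces convergence, in combination with the energy that the Hessian removes at each impact on the boundary of $P$.

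## 2 Decay of the Energy

Let $H$ be a real Hilbert space. Throughout the paper we assume:
$$(\mathcal H)\ \begin{cases}\Phi:H\to\mathbb R\text{ is convex and of class }\mathcal C^2,\\ \nabla^2\Phi\text{ is Lipschitz continuous on bounded sets},\\ S=\operatorname{argmin}\Phi\ne\emptyset,\text{ and }\min\Phi=0.\end{cases}$$
We use two facts from [7, Theorem 2.1]: problem (1) has a unique solution on $[0,+\infty[$, and $\nabla\Phi(x(t))\to0$ if this solution is bounded.

With $g=\nabla\Phi(x)$ and $y=\dot x+g$, equation (1) reads
$$\dot x=y-g,\qquad\dot y=-g.$$
The energy of [7] and, for $u\in H$, a virial function satisfy
$$E=\tfrac12|y|^2+\Phi(x),\qquad\dot E=-|g|^2,$$
$$V=\langle x-u,y\rangle-\tfrac12|y|^2,\qquad\dot V=|y|^2-\langle g,x-u\rangle.\tag{3}$$
By uniqueness, $E$ never vanishes along a non-constant trajectory. The letters $K$ and $\kappa$ denote positive constants which may change from line to line.

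**Theorem 2.1** *Assume $(\mathcal H)$, and let $x$ be a bounded non-constant trajectory of (1).*

**(i)** *For every $u\in H$,*
$$\limsup_{t\to\infty}tE(t)\le\frac{\rho^2}4,\qquad\text{where }\rho=\limsup_{t\to\infty}\big(|x(t)-u|+2\operatorname{dist}(x(t),S)\big).$$
*In particular $\Phi(x(t))=O(t^{-1})$ and $|\dot x(t)|=O(t^{-1/2})$.*

**(ii)** *If $S$ contains a ball of radius $r>0$, then $\liminf_{t\to\infty}t^{3/2}E(t)>0$.*

**(iii)** *In that case $\limsup_{t\to\infty}|x(t)-u|\ge r$ for every $u\in H$. In particular $x$ does not converge strongly.*

*Proof.* i) Fix $\rho_1>\rho$. Convexity gives $\Phi(x)\le|g|\operatorname{dist}(x,S)$. Hence, for large $t$,
$$2E=\dot V+\langle g,x-u\rangle+2\Phi(x)\le\dot V+\rho_1|g|.\tag{4}$$
Since $V$ is bounded, $g\to0$ and $E$ is monotone, integration of (4) shows that $E\to0$. Therefore $V\to0$.

Put $W=1/E$, so that $\dot W=|g|^2W^2$. From $(\rho_1|g|W-2)^2\ge0$ and (4),
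$$\rho_1^2\dot W\ge4\rho_1|g|W-4\ge4-4\dot VW.$$
In other words,
$$\frac d{dt}\big(\rho_1^2W+4VW\big)\ge4+4V\dot W.$$
As $V\to0$ and $W$ increases to infinity, we obtain $(\rho_1^2+o(1))W\ge4t$. This is the first claim. The bound on $\dot x$ follows from $|g|^2\le K\Phi(x)$, which holds because $\Phi\ge0$ and $\nabla\Phi$ is Lipschitz continuous on bounded sets.

ii) We may suppose that the ball is centred at $0$, and we take $u=0$ in (3). The gradient inequality at the points of the ball gives
$$r|g|\le\langle g,x\rangle.\tag{5}$$
The function $\varphi(\theta)=\Phi((1-\theta)x)$ satisfies $0\le\varphi\le\Phi(x)$ on $[0,1]$, and $\varphi''$ is Lipschitz continuous, uniformly along the trajectory. By Taylor's formula, for $0\le\theta\le\frac12$,
$$2\theta\langle g,x\rangle=3\varphi(0)-4\varphi(\theta)+\varphi(2\theta)+O(\theta^3)\le4\Phi(x)+K\theta^3.$$
For large $t$ we may take $\theta=\Phi(x)^{1/3}$. With (5), this yields
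$$|g|\le KE^{2/3}.\tag{6}$$
Now (6), (5) and (3) give
$$\frac d{dt}W^{2/3}=\frac23W^{5/3}|g|^2\le KW|g|\le K(2-\dot VW).$$
Since $|V|\le KW^{-1/2}$, integration by parts bounds the integral of $\dot VW$ by $KW^{1/2}$ in absolute value. Hence $W^{2/3}\le K(t+W^{1/2})$, and so $W^{2/3}\le Kt$ for large $t$.

iii) Suppose that $|x(t)-u|\le r-\varepsilon$ for large $t$, with $\varepsilon>0$. Then (5) gives $\langle g,u\rangle\ge\varepsilon|g|$. Since $\dot y=-g$ and $y\to0$,
$$\varepsilon\int_t^\infty|g|\le\langle u,y(t)\rangle\le|u|\sqrt{2E(t)}.$$
Together with (6), this gives $E(t)=\int_t^\infty|g|^2\le KE(t)^{7/6}$. That is impossible, because $0<E(t)\to0$. $\triangle$

**Corollary 2.1** *Assume $(\mathcal H)$, with $H$ finite-dimensional and $S$ contained in a closed ball of radius $R$. Then every trajectory is bounded, $\operatorname{dist}(x(t),S)\to0$, and $\limsup_{t\to\infty}tE(t)\le R^2/4$.*

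*Proof.* The function $\Phi$ is coercive, so $\Phi(x)\le E(0)$ bounds the trajectory, and $E\to0$ forces $\operatorname{dist}(x,S)\to0$. Apply (i) with $u$ the centre of the ball. $\triangle$

## 3 Asymptotic Behaviour of the Trajectories

From now on $H$ is finite-dimensional and $S$ is compact.

### 3.1 Time windows

Fix $T>0$ and a non-constant trajectory. To each time $t$ we attach
$$\sigma=\sqrt{2E(t)},\qquad t^+=t+T/\sigma,\qquad I=[t,t^+].$$
We call $I$ the *window* at $t$. A *chain* is a sequence $t_{j+1}=t_j^+$; it tends to infinity because $\sigma$ does not increase.

We shall meet positive functions $\eta$ which satisfy
$$\frac{\dot\eta}\eta=\frac{|g|^2}E-f,\qquad f\ge0,\qquad\int_If\to0\quad(t\to\infty).\tag{7}$$
Call a sequence $t_k\to\infty$, with windows $I_k$, *exceptional* if $\eta(t_k)$ tends to a limit $\eta_\infty<1$ and
$$\int_{I_k}\frac{|g|^2}E\le(1+o(1))\int_{I_k}f.\tag{8}$$
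Both sides of (8) then tend to $0$. Hence $E/E(t_k)\to1$ and $\eta\to\eta_\infty$, uniformly on $I_k$.

**Lemma 3.1** *If (7) holds and there is no exceptional sequence, then $\liminf_{t\to\infty}\eta(t)\ge1$.*

*Proof.* Fix $\varepsilon\in\,]0,1[$. By hypothesis there is $\delta>0$ such that, for large $t$, the inequality $\eta(t)\le1-\varepsilon$ implies $\int_If\le(1-\delta)\int_I|g|^2/E$. It therefore implies
$$\eta(t^+)\ge\eta(t)\big(E(t)/E(t^+)\big)^\delta.$$
Since $E\to0$, along a chain we must have $\eta(t_j)>1-\varepsilon$ infinitely often. On every window, (7) gives $\eta\ge(1-o(1))\eta(t_j)$. Moreover $\eta(t_{j+1})\ge\eta(t_j)$ whenever $\eta(t_j)\le1-\varepsilon$. Hence $\liminf\eta\ge1-\varepsilon$. $\triangle$

### 3.2 Radial functions

The next result shows that the constant in Corollary 2.1 is optimal, whatever the profile of the function outside the ball.

**Theorem 3.1** *Let $\Phi$ be a radial function on $\mathbb R^n$, $n\ge2$, satisfying $(\mathcal H)$, with $S=\{|x|\le R\}$, $R>0$. If $x_0$ and $\dot x_0$ are linearly independent, then $tE(t)\to R^2/4$. The $\omega$-limit set of $x$ is the circle of radius $R$ centred at $0$ in the plane spanned by $x_0$ and $\dot x_0$.*

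*Proof.* We have $g=\mu x$, where $\mu\ge0$ vanishes for $|x|\le R$. Thus $x$ and $y$ remain in the initial plane, and $L=|x\wedge y|$ satisfies $\dot L=-\mu L$, $L(0)>0$. Put
$$\eta=\frac{L^2}{2R^2E}\le\frac{|x|^2}{R^2},\qquad f=2\mu,\qquad T=3R.$$
With $u=0$, (3) reads $\mu|x|^2=|y|^2-\dot V$. Hence $\int_I\mu\le K\sigma$, and (7) holds.

Suppose that $(t_k)$ is exceptional. For $s\in[0,T]$ put $X_k(s)=x(t_k+s/\sigma_k)$ and $Y_k(s)=y(t_k+s/\sigma_k)/\sigma_k$. Then
$$X_k'=Y_k+\sigma_kY_k',\qquad Y_k'=-g/\sigma_k^2.$$
By (8), $Y_k'$ is bounded in $L^2(0,T)$. Along a subsequence, $X_k\to X$ and $Y_k\to X'$ uniformly, where $X$ is a $\mathcal C^1$ curve in $S$. Also $\Phi(X_k)/\sigma_k^2\le\operatorname{dist}(X_k,S)|Y_k'|$ tends to $0$ in $L^2$. Therefore
$$|X'|=1,\qquad|X\wedge X'|^2=R^2\eta_\infty<R^2.$$
The curve $X$ cannot touch the sphere at a time in $]0,T[$: it would be tangent there, and $|X\wedge X'|$ would equal $R$. So $X$ is a straight segment of length $3R$ contained in $S$, which is absurd.

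Lemma 3.1 now gives $\eta\to1$. Since $L^2=|x|^2|y|^2-\langle x,y\rangle^2$, it follows that
$$|x|\to R,\qquad|y|^2\sim2E\sim L^2/R^2,\qquad V=o(\sqrt E).$$
The relative variation of $L$ on a window tends to $0$, so (3) yields $R^2\int_I\mu=(T+o(1))\sigma$. Consequently
$$L(t^+)^{-2}-L(t)^{-2}=(2R^{-4}+o(1))(t^+-t).$$
Summing along a chain, we get $L^{-2}\sim2t/R^4$, that is, $E\sim R^2/(4t)$. Finally, the polar angle of $x$ is monotone, with speed $L/|x|^2\sim(2t)^{-1/2}$, which is not integrable. $\triangle$

### 3.3 Polytopes

Let $P=\{\xi\in\mathbb R^n:\langle a_i,\xi\rangle\le b_i\text{ for all }i\}$ be a compact polytope defined by finitely many inequalities, with $n\ge1$ and all $b_i>0$. Let $\ell$ be an affine function with gradient $c$, such that $0<\ell\le1$ on $P$ and $\ell=1$ at a single point $\xi^*$ of $P$. Any linear program with a unique solution on a full-dimensional polytope can be normalized in this way. For $p\ge3$ and $d\ge2$, put
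$$w(\xi)=\sum_i\big(\langle a_i,\xi\rangle-b_i\big)_+^3,\qquad\psi(\xi,z)=|z|^p\,\ell(\xi)^{1-p}\quad(z\in\mathbb R^d).$$
We consider functions on $\mathbb R^n\times\mathbb R^d$ such that:
$$(\mathcal H_p)\ \begin{cases}\Phi\text{ satisfies }(\mathcal H)\text{ and depends on }z\text{ only through }|z|,\\ \Phi=w+\psi\text{ in a neighbourhood of }P\times\{0\}.\end{cases}$$
By convexity, $S=P\times\{0\}$.

Such functions exist. Indeed $\psi$ is convex on $\{\ell>0\}$, being the perspective of $|z|^p$. Choose a closed ball $B\subset\{\ell>0\}$, of radius $r$ and centre $u\in\mathbb R^n\times\{0\}$, containing $P\times\{0\}$ in its interior. Let $\chi$ be a smooth cut-off function, radial about $u$, equal to $1$ near $B$, and compactly supported in $\{\ell>0\}$. Then $w+\chi\psi+A(|x-u|^2-r^2)_+^3$ satisfies $(\mathcal H_p)$ for large $A$.

**Theorem 3.2** *Assume $(\mathcal H_p)$, and write $x=(\xi,z)$.*

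**(i)** *If $p>6$, every trajectory for which $z(0)$ and $\dot z(0)$ are linearly independent converges to $(\xi^*,0)$. This is the case for almost all Cauchy data.*

**(ii)** *If $3\le p<6$, there is a non-empty open set of Cauchy data whose trajectories do not converge.*

**(iii)** *For any $p\ge3$, a non-constant trajectory with $z(0)=\dot z(0)=0$ does not converge, and satisfies $\kappa t^{-3/2}\le E(t)\le Kt^{-3/2}$ for large $t$.*

Part (iii), read for the function $\Phi(\cdot,0)$ on $\mathbb R^n$, shows that the exponent in Theorem 2.1 (ii) is optimal.

We begin with some estimates. They hold on every window of every trajectory as soon as $\sigma$ is small enough, with constants which depend only on $\Phi$ and $T$. Write $y=(y_\xi,y_z)$ and $g=(g_\xi,g_z)$.

*Motion along $P$.* Use the time $s\in[0,T]$ corresponding to $t+s/\sigma$, and put
$$X=\xi,\qquad U=\frac{y_\xi}\sigma,\qquad F=\frac{(p-1)\psi}{\ell\sigma^2},\qquad\lambda_i=\frac{3(\langle a_i,\xi\rangle-b_i)_+^2}{\sigma^2}.$$
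The equations become
$$X'=U+\sigma U',\qquad U'=Fc-\sum_i\lambda_ia_i.\tag{9}$$
Since $E\le\sigma^2/2$ on the window,
$$|U|\le1,\qquad0\le F\le K,\qquad\langle a_i,X\rangle-b_i\le\sigma^{2/3},\qquad|U'|\le K\sigma^{-2/3}.\tag{10}$$
Moreover,
$$\Big(\langle X,U\rangle-\frac\sigma2|U|^2\Big)'=|U|^2+\langle X,U'\rangle\le K-\sum_ib_i\lambda_i.$$
Hence $\int_0^T\sum_i\lambda_i\le K$, and $U$ has bounded variation, uniformly in $\sigma$. With (10), this gives
$$\int_I|g_\xi|\le K\sigma,\qquad\int_I|g_\xi|^2=\sigma^3\int_0^T|U'|^2\le K\sigma^{7/3},\qquad\int_0^T\frac w{\sigma^2}\,ds\le K\sigma^{2/3}.\tag{11}$$

*Transverse motion.* At all times $g_z=\mu z$ with $\mu\ge0$, and near $S$ we have $\mu=p|z|^{p-2}\ell^{1-p}$. Put
$$h=\sigma^{2/p},\qquad E_z=\tfrac12|y_z|^2+\psi,\qquad V_z=\langle z,y_z\rangle-\tfrac12|y_z|^2.$$
On the window,
$$|z|\le Kh,\qquad\mu\le K\sigma^2/h^2,\qquad|V_z|\le Kh\sigma,\qquad\dot V_z=2E_z-(p+2)\psi.\tag{12}$$

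The following lemma says that a trajectory which suffers no real impact on the boundary of $P$ during a long window must be at rest at $\xi^*$.

**Lemma 3.2** *There is $T>0$ with the following property. Let $t_k\to\infty$ be such that*
$$\frac{E(t_k^+)}{E(t_k)}\to1,\qquad\int_{I_k}|g_\xi|^2=o(\sigma_k^{7/3}).$$
*Then, along a subsequence, $X_k\to\xi^*$ uniformly and $U_k\to0$ in $L^1(0,T)$.*

*Proof.* Let $T$ be arbitrary for the moment. By (9)–(11) we may assume that $X_k\to X$ uniformly, $U_k\to v=X'$ in $L^1$, and $F_k\to F$ weakly\* in $L^\infty$. The curve $X$ lies in $P$.

*Step 1: contacts are tangential.* Put $\delta_k=\sigma_k^{2/3}$ and $\varepsilon_k=\delta_k\int_0^T|U_k'|^2$. By hypothesis, $\varepsilon_k\to0$. Fix $[s_1,s_2]\subset\,]0,T[$ and $M>0$, and suppose that $\lambda_{i,k}(s_0)>0$ for some $s_0\in[s_1,s_2]$. For $|s-s_0|\le M\delta_k$, the Cauchy-Schwarz inequality and (9)–(10) give
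$$|X_k'(s)-U_k(s_0)|\le\sqrt{M\varepsilon_k}+K\sigma_k^{1/3}.$$
The function $\langle a_i,X_k\rangle-b_i$ is positive at $s_0$, and at most $\delta_k$ at both points $s_0\pm M\delta_k$. Hence
$$|\langle a_i,U_k(s_0)\rangle|\le\frac1M+|a_i|\big(\sqrt{M\varepsilon_k}+K\sigma_k^{1/3}\big).$$
Since $M$ is arbitrary, $\langle a_i,U_k\rangle\to0$ uniformly on $\{\lambda_{i,k}>0\}\cap[s_1,s_2]$.

*Step 2: $v$ is Lipschitz continuous.* Let $\hat s_k$ be the inverse of the map $s\mapsto\int_{s_1}^s(1+\sum_i\lambda_{i,k})$ on $[s_1,s_2]$. Continue it by the constant $s_2$, so that all the $\hat s_k$ are defined on one bounded interval. The functions
$$\hat s_k,\qquad\hat U_k=U_k\circ\hat s_k,\qquad\Gamma_k=\int_{s_1}^{\hat s_k}F_k,\qquad\Lambda_{i,k}=\int_{s_1}^{\hat s_k}\lambda_{i,k}$$
are bounded and equi-Lipschitz. Along a subsequence they converge uniformly to $\hat s,\hat U,\Gamma,\Lambda_i$, and almost everywhere
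$$\hat U'=\Gamma'c-\sum_i\Lambda_i'a_i,\qquad0\le\Gamma'\le K\hat s'.$$
By Step 1, $\Lambda_i$ is locally constant on the open set $\{\langle a_i,\hat U\rangle\ne0\}$. On its complement, $\langle a_i,\hat U'\rangle=0$ almost everywhere. Thus $\Lambda_i'\langle a_i,\hat U'\rangle=0$ almost everywhere, and
$$|\hat U'|^2=\Gamma'\langle c,\hat U'\rangle,\qquad\text{whence}\quad|\hat U'|\le K\hat s'.$$
So $\hat U=\tilde v\circ\hat s$ for a $K$-Lipschitz function $\tilde v$. Since $\hat s_k$ maps onto $[s_1,s_2]$, we get $U_k\to\tilde v$ uniformly there, and $\tilde v=v$. The constant $K$ does not depend on $s_1$ or $s_2$.

*Step 3: the limit equation.* Along a further subsequence, the measures $\lambda_{i,k}\,ds$ converge weakly to non-negative measures carried by the sets $\{\langle a_i,X\rangle=b_i\}$. Taking absolutely continuous parts in the limit of (9), we get
$$v'=Fc-\nu\quad\text{a.e.},$$
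where $\nu$ is a non-negative combination of the $a_i$ which are active at $X$. In particular $\nu$ belongs to the normal cone $\mathcal N(X)$ of $P$ at $X$. On the set $\{\langle a_i,X\rangle=b_i\}$ we have $\langle a_i,v'\rangle=0$ almost everywhere. Hence $\langle\nu,v'\rangle=0$, and
$$|v'|^2=F\langle c,v'\rangle.\tag{13}$$
It follows that $\langle c,v'\rangle\ge0$, so that $\ell(X)$ is a convex function of $s$.

*Step 4: choice of $T$.* Suppose that $X(s)\ne\xi^*$ for all $s\in\,]0,T[$. The cones $\mathcal N(\xi)$, $\xi\in P\setminus\{\xi^*\}$, are closed and finite in number, and none contains $c$. Let $c_0>0$ be their least distance to $c$. Then $|v'|\ge c_0F$, and (13) gives $\langle c,v'\rangle\ge c_0|v'|$. Since $|v|\le1$,
$$\int_0^T|v'|\le\frac{2|c|}{c_0},\qquad\int_0^TF\le\frac{2|c|}{c_0^2}.$$
Integration by parts then gives
$$\int_0^T|v|^2=\big[\langle X,v\rangle\big]_0^T-\int_0^T\langle X,v'\rangle\le\Big(2+\frac{2|c|}{c_0}\Big)\max_P|\xi|.$$
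On the other hand, $|U_k|^2+2(w+E_z)/\sigma_k^2\to1$ uniformly. Integrating, and using (11), (12) and $\ell\le1$ on $P$, we find
$$T\le\int_0^T|v|^2+\frac{p+2}{p-1}\int_0^TF.$$
The right-hand side is bounded by a number $T_0$ which depends only on $P$, $\ell$ and $p$.

Fix $T>T_0$. Then $X$ reaches $\xi^*$ at some time in $]0,T[$. The convex function $\ell(X)$ attains its maximum at an interior point, so it is constant. Hence $X\equiv\xi^*$ and $v=0$. $\triangle$

*Proof of Theorem 3.2.* i) Take $T$ from Lemma 3.2. The angular momentum $L=|z\wedge y_z|$ satisfies $\dot L=-\mu L$, and $L(0)=|z(0)\wedge\dot z(0)|>0$. Put
$$\beta=\frac{2p}{p+2},\qquad\gamma=\frac{2(p-1)}{p+2},\qquad M_p=\min_{r>0}\Big(\frac1{2r^2}+r^p\Big).$$
For large $t$, a scaling argument gives
$$E\ge\frac{L^2}{2|z|^2}+\frac{|z|^p}{\ell^{p-1}}\ge M_pL^\beta\ell^{-\gamma}.\tag{14}$$
Thus $\eta=M_pL^\beta/E$ satisfies $\eta\le\ell(\xi)^\gamma$. It also satisfies (7) with $f=\beta\mu$, because $\int_I\mu\le K\sigma^{1-4/p}$ by (12).

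It is enough to show that there is no exceptional sequence. Indeed, Lemma 3.1 then gives $\liminf\ell(\xi(t))\ge1$. Since $\operatorname{dist}(x,S)\to0$, this means that $x(t)\to(\xi^*,0)$.

So let $(t_k)$ be exceptional. By (8), and because $p>6$,
$$\int_{I_k}|g|^2\le K\sigma_k^{3-4/p}=o(\sigma_k^{7/3}).$$
By Lemma 3.2, we may assume that $X_k\to\xi^*$ uniformly and $U_k\to0$ in $L^1$.

Put $Z=z/h_k$ and $Y=y_z/\sigma_k$. These functions are bounded on $I_k$. Since $\ell(X_k)\to1$, they satisfy, uniformly in $s$,
$$h_kZ'=Y+o(1),\qquad h_kY'=-p|Z|^{p-2}Z+o(1).$$
Along a subsequence, the images of the measure $ds/T$ under $(Z,Y)$ converge weakly to a compactly supported probability measure $\pi$. By (11), and since $U_k\to0$, this measure is carried by the set
$$|Y|^2+2|Z|^p=1.\tag{15}$$
For every smooth function $\varphi(Z,Y)$, the integral of $h_k\frac d{ds}\varphi$ over $[0,T]$ tends to $0$. Therefore
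$$\int\big(\langle\partial_Z\varphi,Y\rangle-p|Z|^{p-2}\langle\partial_Y\varphi,Z\rangle\big)\,d\pi=0.\tag{16}$$
Taking $\varphi=\langle Z,Y\rangle$ and using (15), we find $\int|Z|^p\,d\pi=1/(p+2)$.

Now keep only the term $|g_z|^2$ on the left of (8), divide by $2p^2T\sigma_k/h_k^2$, and pass to the limit:
$$\int|Z|^{2p-2}\,d\pi\le\frac1{p+2}\int|Z|^{p-2}\,d\pi=\int|Z|^p\,d\pi\int|Z|^{p-2}\,d\pi.$$
Both $r^p$ and $r^{p-2}$ are strictly increasing. By the equality case in Chebyshev's integral inequality, $|Z|$ is $\pi$-almost everywhere equal to a constant $r_0$. Then $r_0^p=1/(p+2)$, and $|Y|^2=pr_0^p$ by (15). Taking $\varphi=|Z|^2\langle Z,Y\rangle$ in (16) now gives $\langle Z,Y\rangle=0$ almost everywhere.

Thus $|Z\wedge Y|^2/r_0^2=pr_0^p$. This says that $r_0$ minimizes $r\mapsto|Z\wedge Y|^2/(2r^2)+r^p$. Hence, $\pi$-almost everywhere,
$$M_p|Z\wedge Y|^\beta=\tfrac12|Y|^2+r_0^p=\tfrac12.$$
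But $(h_k\sigma_k)^\beta=\sigma_k^2$, so $\eta=(2+o(1))M_p|Z\wedge Y|^\beta$ on $I_k$. Averaging over the window gives $\eta_\infty=1$, a contradiction.

ii) Take $T=1$, and keep the above value of $\gamma$. Choose $\theta>0$ such that $\ell^\gamma\ge2\theta$ near $P$, and put
$$Q=\ell^\gamma E_z,\qquad J=Q-\theta E.$$
From $\dot E_z=-|g_z|^2-(p-1)\psi\dot\ell/\ell$ and (12), we get
$$\dot Q=-\ell^\gamma|g_z|^2+\frac\gamma2\,\ell^{\gamma-1}\langle c,y_\xi-g_\xi\rangle\,\dot V_z.$$
We estimate the integral of the last term over a subinterval of $I$.

- The function $\ell^{\gamma-1}\langle c,y_\xi\rangle$ has supremum and total variation at most $K\sigma$, by (9)–(11). After integration by parts, its contribution is at most $Kh\sigma^2$.
- The contribution of $g_\xi$ is at most $K\sigma^3$, by (11) and $|\dot V_z|\le K\sigma^2$.

Since $p<6$, we have $h\le\sigma^{1/3}$. So, for $[t',t'']\subset I$ and $D=\int_{t'}^{t''}|g_z|^2$,
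$$Q(t'')-Q(t')\le-2\theta D+K\sigma^{7/3},\qquad E(t')-E(t'')\le D+K\sigma^{7/3}.\tag{17}$$
Consequently
$$J(t'')-J(t')\le-\theta D+K\sigma^{7/3}.\tag{18}$$

We claim that, for $\sigma$ small enough, $J(t)\le0$ implies $J(t^+)\le0$. Assume $J(t)\le0$. Since $Q\ge0$, the first inequality in (17) gives $\int_I|g_z|^2\le E(t)/2+K\sigma^{7/3}$. The second then gives
$$E\ge\sigma^2/5\quad\text{on }I.\tag{19}$$
Suppose that $J(t^+)>0$. By (18), $J\ge-K\sigma^{7/3}$ on $I$, so that $E_z\ge\kappa\sigma^2$ on $I$. By (12), the mean of $\psi$ over $I$ is at least $\kappa\sigma^2$. As $|g_z|^2\ge\kappa\psi^{2-2/p}$, Jensen's inequality yields
$$\int_I|g_z|^2\ge\kappa\sigma^{3-4/p}.$$
Because $3-4/p<7/3$, (18) gives $J(t^+)<J(t)\le0$ for small $\sigma$. This contradiction proves the claim.

Consider the Cauchy data for which $E(0)$ is small enough and $J(0)<0$. They form an open set. It is not empty, since it contains the data with $z(0)=\dot z(0)=0$, $\xi(0)\in P$, and $\dot\xi(0)\ne0$ small.

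For such data, $J(t_j)\le0$ along the chain starting at $0$. On each of its windows, (18) and (19) give
$$E_z\le\tfrac12E+K\sigma_j^{7/3},\qquad\text{hence}\qquad\tfrac12|y_\xi|^2+w\ge\tfrac1{10}\sigma_j^2-K\sigma_j^{7/3}.$$
By (11), $\liminf_j\int_0^1|U_j|^2\ge1/5$. Suppose that $\xi(t)$ converged. Then $X_j$ would tend to a constant. Since $U_j$ is bounded in variation and $X_j'=U_j+o(1)$, a subsequence of $U_j$ would tend to $0$ in $L^1$. This is impossible, because $|U_j|\le1$.

iii) Here $z\equiv0$, and $\xi$ is a trajectory for $\Phi(\cdot,0)$, whose set of minima is $P$. Divergence and the lower bound follow from Theorem 2.1.

For the upper bound, take $T$ from Lemma 3.2. By (11), $E(t^+)/E(t)\to1$ and $\int_0^T|U|^2\to T$. The conclusion of the lemma therefore fails along every sequence. It follows that $E(t)-E(t^+)\ge\kappa\sigma^{7/3}$ for large $t$, whence
$$E(t^+)^{-2/3}-E(t)^{-2/3}\ge\kappa(t^+-t).$$
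Summing along a chain, and using $E(t^+)/E(t)\to1$ once more, we obtain $E(t)\le Kt^{-3/2}$. $\triangle$

**Corollary 3.1** *Let $S\subset\mathbb R^N$ be a compact polytope which is not a point.*

- *If $\dim S=N$, then for every $\Phi$ satisfying $(\mathcal H)$ with set of minima $S$, only the constant trajectories converge.*
- *If $\dim S\le N-2$, then for every vertex of $S$ there is such a function $\Phi$ for which almost every trajectory converges to that vertex.*

*Proof.* The first point follows from Corollary 2.1 and Theorem 2.1 (iii). For the second, equation (1) is invariant under isometries, so we may write $S=P\times\{0\}$ with $0$ interior to $P$. Every vertex of $P$ is the unique maximum point of some linear form. Apply Theorem 3.2 (i) with $p=7$. $\triangle$

## 4 Some Remarks

For comparison, we recall two results on equations with viscous friction. Neither is used above.

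**Theorem 4.1** ([2]) *Assume $(\mathcal H)$ and let $\alpha>0$. Every solution of $\ddot x+\alpha\dot x+\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ converges weakly to a point of $S$.*

**Theorem 4.2** ([12]) *For every $0<\alpha<3$ there is a smooth convex function on $\mathbb R^2$, whose set of minima is a segment, such that some solution of $\ddot x+\frac\alpha t\dot x+\nabla\Phi(x)=0$ has the whole segment as its $\omega$-limit set.*

**Interior points.** Theorem 2.1 (iii) shows how badly Theorem 4.1 fails at $\alpha=0$ in finite dimension. Inequality (5) is the classical tool for proving *strong convergence* of the steepest descent when $S$ has an interior point (Brézis [9]); for equation (1) it rules strong convergence out. The closest earlier non-convergence results that we know of are those of Cabot-Engler-Gadat [11], for a prescribed vanishing viscosity. They also combine the energy with a virial function. In (1), however, the rate of dissipation is not prescribed and depends on the geometry of $S$, as Theorem 3.1 and Theorem 3.2 (iii) show.

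**Impacts.** The compactness arguments on windows follow the treatment of penalized impact problems by Schatzman [14] and Attouch-Cabot-Redont [3]. That the Hessian makes impacts inelastic was observed in [2] and [6]. Under $(\mathcal H_p)$, (11) shows that the fraction of the energy lost to impacts during one window is only $O(\sigma^{1/3})$. Theorem 3.2 (i) rests on the accumulation of these small losses.

**Selection.** The last member of (14) acts on $\xi$ as a vanishing regularizing potential. It is comparable to the Tikhonov term of Attouch-Czarnecki [5], but it is generated by an autonomous equation. In Theorem 4.2, transverse oscillations keep one trajectory from converging; in Theorem 3.2 (i) they make almost all trajectories converge. We make no claim of numerical efficiency for linear programming.

**The exponent 6.** The threshold has a simple heuristic explanation. Left to itself, the transverse motion obeys $\dot E\approx-E^{2-2/p}$, so that its energy is of order $t^{-p/(p-2)}$. By Theorem 3.2 (iii), the energy of the motion along $P$ alone is of order $t^{-3/2}$. The former outlasts the latter exactly when $p>6$.

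**Cases not settled here.** We do not treat $p=6$, and for $p<6$ we do not claim that almost every trajectory diverges. Corollary 3.1 leaves open polytopes of codimension one, for which no angular momentum is available. It also leaves open thin sets of minima which are not polytopes.
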